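# A Short Proof of the Minimax Theorem for Robust Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Fisher linear discriminant analysis (LDA) rests on a minimax theorem of Kim, Magnani, and Boyd: over a convex set of means and covariances, the least favorable model and its ordinary Fisher discriminant form a saddle point. We prove this theorem in a few lines, by reading off the sign of a convex quadratic in one real variable at three points. The only other ingredients are the Cauchy–Schwarz inequality and continuity. The proof uses no derivatives, error estimates, duality, or general minimax theorem. Finally, we show that the same argument handles cone constraints on the discriminant, as well as the criterion of the minimax probability machine.

## 1 Introduction

Fisher LDA separates two classes in $\mathbb{R}^n$, with means $\mu_x,\mu_y$ and covariances $\Sigma_x,\Sigma_y$, by choosing a nonzero vector $w$ that maximizes

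$$
R(w,a,B)=\frac{(w^Ta)^2}{w^TBw},\qquad a=\mu_x-\mu_y,\quad B=\Sigma_x+\Sigma_y .
$$

We take $a\neq0$ and $B\in\mathbb{S}^n_{++}$, the set of symmetric positive definite $n\times n$ matrices. The Cauchy–Schwarz inequality for $B^{1/2}w$ and $B^{-1/2}a$, together with direct substitution of $B^{-1}a$, gives

$$
R(w,a,B)\;\le\;a^TB^{-1}a\;=\;R(B^{-1}a,a,B),\qquad\forall w\ne0. \tag{1}
$$

So $B^{-1}a$ is a best discriminant for the model $(a,B)$.

Now suppose we know only that $(a,B)$ lies in a convex compact set $\mathcal V\subseteq(\mathbb{R}^n\setminus\{0\})\times\mathbb{S}^n_{++}$. (Any convex compact set of data $(\mu_x,\mu_y,\Sigma_x,\Sigma_y)$ with distinct means and positive definite covariances yields such a set, since $a$ and $B$ are linear in the data.) The *robust Fisher LDA problem* is

$$
\begin{array}{ll}
\text{maximize} & \min_{(a,B)\in\mathcal V}R(w,a,B)\\
\text{subject to} & w\neq0.
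\end{array} \tag{2}
$$

Kim, Magnani, and Boyd [4, Theorem 1] showed that (2) is solved by the best discriminant for a *least favorable model*, *i.e.*, for a solution of

$$
\begin{array}{ll}
\text{minimize} & a^TB^{-1}a\\
\text{subject to} & (a,B)\in\mathcal V.
\end{array} \tag{3}
$$

Our purpose is to give a simpler proof of their theorem, which we do in §2. The idea is to move from the least favorable model a fraction $t$ of the way toward any other model, and to take the best discriminant $w_t$ for this intermediate model. Its ratio is at most the optimal value of (3) at the start of the segment, and at least that value at the intermediate point. By convexity, it is at least that value at the far end. We then let $t$ tend to zero. In §3 we apply the same argument to a wider class of criteria.

Several routes to the theorem are known. The proof in [4] invokes the convexity of $a^TB^{-1}a$ and of $R$ in $(a,B)$. It then computes four gradients, two of them with respect to a matrix, and matches the optimality conditions of two convex programs. Verdú and Poor [8], in earlier work covering robust matched filters, obtain saddle points from least favorable models under a regularity condition. Here that condition is a first-order estimate along each segment, which must be verified separately. Kim and Boyd [3] extend the theorem to constrained discriminants, using convex optimization and the signed ratio $w^Ta/(w^TBw)^{1/2}$. One can also appeal to a general minimax theorem: Sion's [7], after passing to an auxiliary payoff such as $2w^Ta-w^TBw$, or Ricceri's [6], after passing to projective space so that the maximizer is unique. The work then lies in the theorem cited.

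The device of taking a best response at an intermediate point is not ours. It comes from a classical proof of the convex-concave minimax theorem; see, *e.g.*, [2] and [1, Ch. VI]. That theorem does not apply to $R$, which is not concave in $w$. Our observation is that concavity serves there only to make the best responses converge, and that the formula $B^{-1}a$ does this at no cost. Once the denominator of $R$ is cleared, what remains is a fact about a scalar quadratic. (Our accounts of the arguments in [1, 2, 8] are from memory. No proof below relies on a cited result.)

## 2 The minimax theorem for robust Fisher LDA

We state the theorem of [4] in full, with $\mathcal V$ as in §1.

**Theorem 1.** *Suppose $(a^\star,B^\star)$ solves (3), and put $w^\star=(B^\star)^{-1}a^\star$. Then*

$$
R(w^\star,a^\star,B^\star)=\max_{w\ne0}\min_{(a,B)\in\mathcal V}R(w,a,B)=\min_{(a,B)\in\mathcal V}\max_{w\ne0}R(w,a,B), \tag{4}
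$$

*and, for all $w\neq0$ and all $(a,B)\in\mathcal V$,*

$$
R(w,a^\star,B^\star)\le R(w^\star,a^\star,B^\star)\le R(w^\star,a,B). \tag{5}
$$

*Proof.* Let $\gamma$ be the optimal value of (3). By (1), $R(w,a^\star,B^\star)\le\gamma=R(w^\star,a^\star,B^\star)$, which is the left half of (5).

For the right half, fix $(a,B)\in\mathcal V$ and let $(a_s,B_s)=(1-s)(a^\star,B^\star)+s(a,B)$, which lies in $\mathcal V$ for $0\le s\le1$. Fix $0<t<1$, put $w_t=B_t^{-1}a_t\neq0$, and consider

$$
q(s)=(w_t^Ta_s)^2-\gamma\,w_t^TB_sw_t .
$$

This function has the sign of $R(w_t,a_s,B_s)-\gamma$. It is convex in $s$, being the square of an affine function minus an affine function. By (1) and the minimality of $\gamma$,

$$
R(w_t,a^\star,B^\star)\le\gamma\le a_t^TB_t^{-1}a_t=R(w_t,a_t,B_t),
$$

so $q(0)\le0\le q(t)$. Hence $t\,q(1)\ge q(t)-(1-t)q(0)\ge0$, *i.e.*, $R(w_t,a,B)\ge\gamma$. As $t\to0$ we have $w_t\to w^\star\ne0$, so $R(w^\star,a,B)\ge\gamma$. This proves (5).

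By (5), $\min_{\mathcal V}R(w,a,B)$ is at most $\gamma$ for every $w\neq0$, and equals $\gamma$ for $w=w^\star$. So the max-min in (4) is $\gamma$. The min-max is $\gamma$ by (1). $\square$

The saving comes from testing with $w_t$ in place of $w^\star$. With $w^\star$, the inequality at the intermediate point is not immediate, and one has to show that the loss

$$
a_t^TB_t^{-1}a_t-R(w^\star,a_t,B_t)
$$

is $o(t)$. This is the regularity condition of [8], and it is what the gradient calculations in [4] amount to. With $w_t$ the loss is exactly zero, so there is nothing to differentiate, expand, or estimate.

Compactness serves only to ensure that the minima over $\mathcal V$ are attained. The proof applies to any convex $\mathcal V$ on which (3) has a solution, with the inner minimum in (4) read as an infimum.

## 3 Robust discriminant analysis with other criteria

In this section, which is not needed for Theorem 1, we show that the sign argument requires neither a ratio that is convex in the data nor a formula for the best discriminant. For a model $p=(a,B_1,\dots,B_k)\in\mathbb{R}^n\times(\mathbb{S}^n_{++})^k$, define

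$$
g(w,p)=\frac{w^Ta}{d(w,p)},\qquad d(w,p)=\sum_{i=1}^k(w^TB_iw)^{1/2}.
$$

The case $k=1$ is the ratio studied in [3]. For $k=2$, with $B_1=\Sigma_x$ and $B_2=\Sigma_y$, the function $|g|$ is the criterion of the minimax probability machine [5].

Let $\mathcal P$ be a convex set of models, and let $\mathcal K\subseteq\mathbb{R}^n$ be a closed convex cone containing a nonzero vector. For each $p$, the function $g(\cdot,p)$ is continuous and invariant under positive scaling, so it attains its maximum over $\mathcal K\setminus\{0\}$ at a unit vector.

**Proposition 1.** *Suppose $p^\star$ minimizes $\max_{w\in\mathcal K\setminus\{0\}}g(w,p)$ over $\mathcal P$, with optimal value $\gamma>0$, and $w^\star$ maximizes $g(\cdot,p^\star)$ over $\mathcal K\setminus\{0\}$. Then*

$$
g(w,p^\star)\le g(w^\star,p^\star)\le g(w^\star,p),\qquad\forall w\in\mathcal K\setminus\{0\},\ \forall p\in\mathcal P. \tag{6}
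$$

*If $\mathcal K=\mathbb{R}^n$, the same holds with $|g|$ in place of $g$.*

*Proof.* The left inequality holds by the choice of $w^\star$, which we scale to unit length. Fix $p\in\mathcal P$, let $p_s=(1-s)p^\star+sp$, and write $a_s$ for the first component of $p_s$. For $0<t<1$, let $w_t\in\mathcal K$ be a unit vector maximizing $g(\cdot,p_t)$ over $\mathcal K\setminus\{0\}$. The function

$$
q(s)=w_t^Ta_s-\gamma\,d(w_t,p_s)
$$

is convex on $[0,1]$, because the square root is concave. As before, $q(0)\le0\le q(t)$, so $q(1)\ge0$. Thus $g(w_t,p_t)\ge\gamma$ and $g(w_t,p)\ge\gamma$.

Along some sequence $t\to0$, the vectors $w_t$ converge to a unit vector $\bar w\in\mathcal K$. By continuity, $g(\bar w,p^\star)\ge\gamma$ and $g(\bar w,p)\ge\gamma$, so it suffices to show that $\bar w=w^\star$. Since $\bar w+w^\star\in\mathcal K$,

$$
\gamma\,d(\bar w,p^\star)+\gamma\,d(w^\star,p^\star)\le(\bar w+w^\star)^Ta_0\le\gamma\,d(\bar w+w^\star,p^\star).
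$$

This forces equality in the triangle inequality for each of the $k$ inner product norms whose sum is $d(\cdot,p^\star)$. Hence $\bar w$ is a positive multiple of $w^\star$. Both have unit length, so they are equal, and (6) follows.

If $\mathcal K=\mathbb{R}^n$, applying (6) to $w$ and $-w$ gives $|g(w,p^\star)|\le\gamma\le|g(w^\star,p)|$, with $\gamma=|g(w^\star,p^\star)|$. $\square$
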